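# Identifiability of Depth in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood is a standard tool for choosing a network architecture, yet it is not known whether it finds the right one, even with unlimited data from the model. We answer this question for infinitely wide ReLU networks, fully connected or residual, whose normalized inputs lie on a manifold of dimension $m$. The data determine the first $\lfloor m/4\rfloor+1$ singular coefficients of the kernel at coincident inputs, and equally many at antipodal inputs when these occur. Networks that agree in these numbers generate equivalent data laws. We deduce that, when each layer has its own weight and bias variance, the posterior over depth concentrates on the true depth $L$ if and only if $m\ge 4L+4$. Below this threshold every greater depth keeps a positive limiting posterior probability, almost surely, and no estimator is consistent at both depths. We also find the exact growth rate of the expected log Bayes factor on the sphere, and show that the obstruction disappears when the input norms vary.

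## 1 Introduction

The marginal likelihood, or evidence, has been used to compare neural networks since MacKay (1992). It serves to tune layerwise prior variances and to select architectures (Immer et al., 2021), and a prior over the number of layers turns it into a posterior over depth (Antorán et al., 2020; Nazaret & Blei, 2022). At infinite width a network is a Gaussian process and its evidence can be computed exactly (Neal, 1996; Lee et al., 2018).

The first thing to ask of a selection rule is consistency. If the data come from a network of depth $L$, does the evidence eventually say so? To our knowledge this has not been settled for ReLU networks, even at infinite width. The usual theory of their kernels does not decide it, since the reproducing kernel Hilbert space (RKHS) is the same at all depths.

In this work we determine which pairs of infinitely wide ReLU networks can be told apart from noisy samples. The answer is a finite list of coefficients in the expansions of the kernel at $\pm1$, and the list gains one term per endpoint for every four dimensions of the data. Each layer, in turn, adds one degree of freedom to this list. The two counts give our main result: **the posterior identifies depth $L$ exactly when the intrinsic dimension of the inputs is at least $4L+4$.** For scale, Pope et al. (2021) estimate the intrinsic dimension of ImageNet at no more than 43. At that dimension the largest depth that can be identified is nine.

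We make three further contributions.

1. On the sphere $\mathbb S^m$, if two networks first differ in coefficient number $i$, the expected log Bayes factor from $n$ samples has order $n^{(m-4i)/(m+3)}$ for $4i<m$. It has order $\log n$ for $4i=m$, and it stays bounded for $4i>m$.
2. If the input norms range over an interval, every depth is identified in every dimension.
3. For bias-free networks of unknown scale and $m\le3$, depth is identifiable when the inputs fill two antipodal patches, and it is not when no two inputs are antipodal. In the latter case skip connections can remain undetectable up to $m=7$.

## 2 Previous work

Bietti & Bach (2021) related the eigenvalues of a zonal kernel to its expansions at $\pm1$. They concluded, as did Chen & Xu (2021), that depth does not change the RKHS of fully connected ReLU kernels. Belfer et al. (2021) carried the leading terms of these expansions through the residual recursion for the neural tangent kernel, and found that only the first block creates a singularity at $-1$. We use both techniques in Lemmas 4.2 and 4.3. Equality of the RKHSs is necessary for two Gaussian processes to be indistinguishable, but it is not sufficient, and we need the expansions to all orders.

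Tai & Huang (2020) and Li et al. (2022) studied the evidence of Gaussian process models of networks experimentally. Hanin & Zlokapa (2023) computed the evidence of deep linear networks and showed that, with data-agnostic priors, it favors infinite depth. These works do not give conditions under which a true depth is recovered.

The closest results are in spatial statistics, where the role of the irregular terms of a covariance is classical (Stein, 1999). For Matérn fields, the variance and the range cannot be separated in dimension at most three (Zhang, 2004). They can be separated in dimension at least five, where Anderes (2010) estimated the second irregular term by quadratic variations, and the laws are also singular in dimension four (Bolin & Kirchner, 2023). Arafat et al. (2018) and Li et al. (2023) treat spheres and compact manifolds. The period four in our results has the same origin, and the estimator in Lemma 4.4 is a multiscale version of the quadratic variation method. Our contributions are the complete set of invariants for network kernels, including the antipodal ones, and the determination of what they reveal about depth.

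## 3 Preliminaries

We consider zonal kernels $F(u)$, $u=x^Tz$, on $\mathbb S^{d-1}$. We write $\lambda_k(F)$ for the eigenvalue on spherical harmonics of degree $k$ under the uniform probability measure. Its multiplicity is $N_k\asymp(1+k)^{d-2}$. Constants may depend on the networks, the noise and the input distribution, but not on $k$ or $n$. Proofs not given in the main text are in the appendix.

### 3.1 Network kernels

A network of depth $L\ge1$ and width $w$ computes

$$z_0=\sigma_0W_0x+\tau_0c_0,\qquad z_\ell=\sigma_\ell\Big(\sqrt{1-\beta_\ell}\,z_{\ell-1}+\sqrt{2\beta_\ell/w}\;W_\ell\,\mathrm{ReLU}(z_{\ell-1})\Big)+\tau_\ell c_\ell ,$$

and outputs the first coordinate of $z_L$. The entries of $W_\ell$ and $c_\ell$ are independent standard normal variables, $\sigma_\ell>0$, $\tau_\ell\ge0$, and $\beta_\ell\in(0,1]$. The choice $\beta_\ell=1$ gives a fully connected network. The choice $\sigma_\ell^2=1+\alpha^2$, $\beta_\ell=\alpha^2/(1+\alpha^2)$ gives a residual network with branch scale $\alpha$.

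As $w\to\infty$ the output converges to a centered Gaussian process $f$ (Lee et al., 2018; Yang, 2019). This process is our object of study. On the sphere its covariance is $K=K_L$, where $K_0(u)=\sigma_0^2u+\tau_0^2$ and

$$K_\ell(u)=\sigma_\ell^2\Big[(1-\beta_\ell)K_{\ell-1}(u)+\beta_\ell K_{\ell-1}(1)\,\kappa\Big(\frac{K_{\ell-1}(u)}{K_{\ell-1}(1)}\Big)\Big]+\tau_\ell^2 . \tag{1}$$

Here $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ is the arc-cosine kernel (Cho & Saul, 2009). Since $\mathbb E(f(x)-f(z))^2\le C\|x-z\|^2$, we may take $f$ continuous.

We say that the network has an *input bias* if $\tau_0>0$. Throughout we assume that $L\ge2$ or $\tau_0>0$. This excludes only the one-block network without input bias, whose odd eigenvalues vanish beyond degree one.

### 3.2 Data

Let $M\subseteq\mathbb S^{d-1}$ be a smooth compact submanifold without boundary, of dimension $m\ge1$. It may be the whole sphere. Put

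$$q=\lfloor m/4\rfloor+1 .$$

The inputs $x_1,x_2,\dots$ are i.i.d. and independent of $f$. Their support $X\subseteq M$ has nonempty interior in $M$. We call $X$ *one-sided* if $X\cap(-X)=\emptyset$, as happens for nonnegative features. We call it *two-sided* if $X\cap(-X)$ has nonempty interior in $M$.

The labels are $y_j=f(x_j)+\varepsilon_j$, with independent $\mathcal N(0,\eta^2)$ noise and known $\eta>0$. We write $P_K$ for the law of the infinite sample and $P_K^n$ for the law of its first $n$ pairs.

The infinite sample determines $f$ on $X$ almost surely. To see this, average the labels in a ball around a point of $X$, let $n\to\infty$, and shrink the ball. Doing so on a countable dense set suffices by continuity.

The Bayes factor $dP^n_{K'}/dP^n_K$ is a martingale under $P_K$. It tends to zero if $P_K$ and $P_{K'}$ are mutually singular. If they are equivalent, it has a finite positive limit and no consistent test between them exists.

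### 3.3 Standard facts

We write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t(M)$.

**(F1) Equivalence.** Two centered Gaussian processes on a set $X$ have equivalent laws if their covariances $K,K'$ have the same RKHS $\mathcal H$, as a set, and $K'-K\in\mathcal H\otimes\mathcal H$. This is the sufficiency half of the Feldman–Hájek theorem (see Chatterji & Mandrekar, 1978).

**(F2) Traces.** Let $c=d-1-m$ and $t>c/2$. Restriction is a bounded map from $H^t(\mathbb S^{d-1})$ onto $H^{t-c/2}(M)$ (Große & Schneider, 2013).

**(F3) Wavelets.** Let $U\subseteq M$ be open and nonempty, and let $T>0$. There are continuous functions $h_{jl}$ supported in $U$, indexed by $j\ge j_0$ and $1\le l\le n_j\asymp2^{jm}$, such that

$$\Big\|\sum c_{jl}h_{jl}\Big\|_{-t}^2\asymp\sum4^{-jt}c_{jl}^2\qquad(0\le t\le T).$$

One takes sufficiently regular compactly supported wavelets in a chart (Meyer, 1992).

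## 4 What the data determine

In this section we characterize the pairs of networks that generate equivalent data.

### 4.1 Singular coefficients

Let $s=\sqrt{(1-u)/2}$ and $\bar s=\sqrt{(1+u)/2}$. We call $F$ *admissible* if

$$F=F_0+s^3F_++\bar s^3F_-\qquad\text{with }F_0,F_\pm\in C^\infty[-1,1].$$

For $i\ge0$, let $a_i(F)$ be the coefficient of $s^{2i+3}$ in the expansion of $F$ at $u=1$. Let $b_i(F)$ be the coefficient of $\bar s^{2i+3}$ in its expansion at $u=-1$. Network kernels are admissible, as we show below.

**Theorem 4.1.** *Let $K,K'$ be the kernels of two networks.*

*(a) Suppose that $X$ is one-sided, or that both networks have an input bias. Then $P_K$ and $P_{K'}$ are equivalent if $a_i(K)=a_i(K')$ for all $i<q$, and mutually singular otherwise.*

*(b) Suppose that $X$ is two-sided. Then they are equivalent if $a_i(K)=a_i(K')$ and $b_i(K)=b_i(K')$ for all $i<q$, and mutually singular otherwise.*

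The proof uses four lemmas. The first makes the coefficients computable. Define

$$g_\ell=\sigma_0^2\cdots\sigma_\ell^2,\qquad g=g_L,\qquad \rho_\ell=\sum_{j<\ell}\tau_j^2/g_j,\qquad r_\ell=(1+\rho_\ell)^{-1/2},$$

and

$$G(y)=\int_0^y4t\arcsin t\,dt=\sum_{i\ge0}\gamma_iy^{2i+3}=\tfrac43y^3+\tfrac2{15}y^5+\cdots .$$

All the $\gamma_i$ are positive rational numbers.

**Lemma 4.2.** *The kernel $K$ is admissible, and $K=K(1)-2g\,\delta_L^2$, where $\delta_0=s$ and*

$$\delta_\ell^2=\delta_{\ell-1}^2-\frac{\beta_\ell}{\pi r_\ell^2}\,G(r_\ell\delta_{\ell-1}). \tag{2}$$

*In particular $a_0=\frac{8g}{3\pi}\sum_{\ell=1}^L\beta_\ell r_\ell$. If $\tau_0>0$, all the $b_i$ vanish. If $\tau_0=0$, then*

$$b_0=\frac{8g}{3\pi}\,\beta_1\prod_{\ell=2}^L\Big(1-\frac{\beta_\ell\theta_\ell}{\pi}\Big),\qquad \theta_\ell=\arccos\frac{K_{\ell-1}(-1)}{K_{\ell-1}(1)}\in(0,\pi).$$

**Lemma 4.3.** *There are constants $C_i\ne0$, depending only on $i$ and $d$, with the following property. If $F$ is admissible and $a_j(F)=b_j(F)=0$ for $j<i$, then*

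$$\lambda_k(F)=C_i\big(a_i(F)+(-1)^kb_i(F)+o(1)\big)\,k^{-d-2-2i}.$$

*Every network kernel satisfies $\lambda_k(K)\asymp(1+k)^{-d-2}$ for all $k\ge0$.*

Put $t_i=(m+3)/2+i$. By Lemma 4.3 and (F2), the RKHS of every network kernel on $M$ is $H^{t_0}(M)$.

### 4.2 Equivalence and singularity

The next two lemmas show that the first $q$ coefficients can be estimated and that the remaining ones cannot.

**Lemma 4.4.** *Let $U\subseteq M$ be open and nonempty. There is a single measurable function of $f|_U$ that equals $(a_0(F),\dots,a_{q-1}(F))$ almost surely, for every continuous centered Gaussian process $f$ with admissible covariance $F$.*

**Lemma 4.5.** *If $F$ is admissible and $a_i(F)=b_i(F)=0$ for $i<q$, then the restriction of $F(x^Tz)$ to $M\times M$ belongs to $H^{t_0}(M)\otimes H^{t_0}(M)$.*

*Proof of Theorem 4.1.* The data determine $f|_X$, so by Lemma 4.4 they determine $a_i(K)$ for $i<q$. If $X$ is two-sided, they also determine $f(x)+f(-x)$ on an open set. This process has covariance $2K(u)+2K(-u)$, whose coefficients at $u=1$ are $2a_i(K)+2b_i(K)$. Hence the data determine $b_i(K)$ as well. This proves both singularity statements.

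Now suppose that the stated coefficients agree, and let $F=K'-K$. In case (b), or if both networks have an input bias, $F$ satisfies the hypothesis of Lemma 4.5. If $X$ is one-sided, then $x^Tz$ is bounded away from $-1$ on the compact set $X\times X$. We can therefore multiply $F$ by a smooth cutoff that vanishes near $-1$ without changing it on $X\times X$ or near $u=1$, and the product satisfies the same hypothesis.

On $X$, both kernels have the RKHS $\mathcal H=H^{t_0}(M)|_X$. Lemma 4.5 gives $K'-K\in\mathcal H\otimes\mathcal H$, so by (F1) the two laws of $f|_X$ are equivalent. The data are generated from $f|_X$ in the same way in both models, so their laws are equivalent too. ∎

## 5 Learning the depth

### 5.1 The threshold

Fix an algebraic number $\beta\in(0,1]$ and let $\beta_\ell=\beta$ in every block. This includes fully connected networks and residual networks with any fixed rational $\alpha^2$.

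Consider any prior that gives positive probability to every depth $L\ge1$ and that, given $L$, draws $(\sigma_0,\dots,\sigma_L,\tau_0,\dots,\tau_L)$ from a positive density on $(0,\infty)^{2L+2}$. Let $\mathbb P_L$ be the law of the infinite sample given depth $L$. Let $\Pi_n$ be the posterior over depth after $n$ samples. The following is our main theorem.

**Theorem 5.1.**

*(a) If $m\ge4L+4$, then $\Pi_n(L)\to1$ almost surely under $\mathbb P_L$.*

*(b) If $m\le4L+3$, then for every $L'>L$ we have $\mathbb P_L\ll\mathbb P_{L'}$, and $\lim_n\Pi_n(L')>0$ almost surely under $\mathbb P_L$. Moreover, any estimator $\hat L_n$ with $\mathbb P_{L'}(\hat L_n=L')\to1$ has $\mathbb P_L(\hat L_n=L)\to0$.*

By Lemma 4.2, the coefficients $a_i$ depend on the hyperparameters only through the point

$$(g,r_1,\dots,r_L)\in\Omega_L=(0,\infty)\times\{1>r_1>\dots>r_L>0\}.$$

Together with $\sigma_0,\dots,\sigma_{L-1},\tau_L$, these variables form a smooth global coordinate system. The prior thus induces a positive density on $\Omega_L$.

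Let $S_L^p:\Omega_L\to\mathbb R^p$ be the map to $(a_0,\dots,a_{p-1})$. We call a point *regular* if the derivative has rank $p$ there. The next lemma shows that the layers are not redundant. Its proof uses the transcendence of $\pi$ to reduce the nonlinear recursion (2) to its linearization.

**Lemma 5.2.** *Let $1\le p\le L+1$.*

*(i) Almost every point of $\Omega_L$ is regular for $S_L^p$.*

*(ii) If $\omega$ is regular for $S_L^p$ and $L'>L$, then some regular point $\omega'$ of $S_{L'}^p$ satisfies $S_{L'}^p(\omega')=S_L^p(\omega)$.*

*Proof of Theorem 5.1.* Near a regular point, a smooth map is a coordinate projection. So for $p\le L+1$, Lemma 5.2(i) shows that the prior law of $S_L^p$ is absolutely continuous. As in Doob's (1949) argument, martingale convergence shows that $\Pi_n(\ell)$ tends almost surely to $\Pi_\infty(\ell)$, the conditional probability of depth $\ell$ given the infinite sample.

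(a) Here $L\le q-2$. By Lemma 4.4, the vector $S=(a_0,\dots,a_{q-1})$ is a measurable function of the sample. Let $\hat L$ be the least $\ell\le q-2$ for which $S$ lies in the $\sigma$-compact set $S_\ell^q(\Omega_\ell)$, and put $\hat L=\infty$ if there is none.

The projection of $S_\ell^q(\Omega_\ell)$ on the first $\ell+2$ coordinates is Lebesgue null, because $\Omega_\ell$ has dimension $\ell+1$. Under any depth greater than $\ell$, these coordinates have a density, so $S\notin S_\ell^q(\Omega_\ell)$ almost surely. Hence $\hat L$ equals the depth when the depth is at most $q-2$, and is infinite otherwise. The event that the depth is $L$ is therefore determined by the sample, and $\Pi_\infty(L)=1$ on that event.

(b) Here $q\le L+1$. For $\ell\ge L$, let $\nu_\ell$ be the prior law of $S_\ell^q$, and let $O_\ell$ be the open set of its values at regular points. The measure $\nu_\ell$ is concentrated on $O_\ell$. Since the prior density is positive, $\nu_\ell$ is equivalent to Lebesgue measure on $O_\ell$. Lemma 5.2(ii) gives $O_L\subseteq O_{L'}$, so $\nu_L\ll\nu_{L'}$.

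Suppose that $\mathbb P_{L'}(E)=0$. Choose a $\sigma$-compact set $Z$ of depth-$L'$ hyperparameters, of full prior probability, on which $P_K(E)=0$. The coefficient vectors of $Z$ form a Borel set of full $\nu_{L'}$-measure, and hence of full $\nu_L$-measure. So almost every depth-$L$ network shares its first $q$ coefficients with a network in $Z$. By Theorem 4.1(a) it also gives $E$ probability zero. Thus $\mathbb P_L\ll\mathbb P_{L'}$.

The event $\{\Pi_\infty(L')=0\}$ is null under $\mathbb P_{L'}$, and therefore under $\mathbb P_L$. Finally, by absolute continuity, $\mathbb P_{L'}(\hat L_n=L)\to0$ implies $\mathbb P_L(\hat L_n=L)\to0$. ∎

### 5.2 Growth of the Bayes factor

We next ask how fast evidence accumulates. The expected log Bayes factor in favor of the true kernel $K$ is $\mathrm{KL}(P_K^n\|P_{K'}^n)$.

**Theorem 5.3.** *Let $M=\mathbb S^{d-1}$, and let the input density be bounded above and away from zero. Suppose that two network kernels have the same $a_j$ and $b_j$ for all $j<i$. Then*

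$$\mathrm{KL}(P_K^n\|P_{K'}^n)\lesssim\begin{cases}n^{(m-4i)/(m+3)},&4i<m,\\ \log n,&4i=m,\\ 1,&4i>m.\end{cases}$$

*If they differ in $a_i$ or $b_i$ and $4i\le m$, the matching lower bound holds for all large $n$.*

Apply Lemma 5.2 with $p=L+1$. Almost every depth-$L$ network then has a rival of each greater depth to which Theorem 5.3 applies with $i=L+1$. So at the threshold $m=4L+4$, the evidence against this rival grows at most logarithmically.

### 5.3 Inputs of varying norm

The threshold is a consequence of normalizing the inputs. To show this, consider the same networks and the same prior on $\mathbb R^d$.

**Proposition 5.4.** *Suppose that the support of the inputs contains $\{Rx:x\in U,\ R\in I\}$, where $U\subseteq M$ and $I\subset(0,\infty)$ are open and nonempty. Then $\Pi_n(L)\to1$ almost surely under $\mathbb P_L$, for every $L\ge1$ and $m\ge1$.*

*Proof.* On the sphere, $x\mapsto f(Rx)$ is the process with $\sigma_0$ replaced by $R\sigma_0$. By Lemmas 4.2 and 4.4, the data determine its coefficient

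$$a_0=\frac{8\beta gR^3}{3\pi}\sum_{\ell=1}^L(R^2+\rho_\ell)^{-1/2}$$

for every rational $R\in I$. The functions $v\mapsto(v+\rho)^{-1/2}$ with distinct $\rho$ are linearly independent on any interval. Indeed, a linear relation continues analytically down to the rightmost singularity, where exactly one term blows up.

Since $\rho_1<\dots<\rho_L$, different depths give disjoint $\sigma$-compact sets of coefficient sequences. The depth is thus a measurable function of the sample, and we conclude as in Theorem 5.1(a). ∎

## 6 Comparison of fully connected and residual networks

We now consider bias-free networks, with all $\tau_\ell=0$, depth $L\ge2$, and a common $\beta\in(0,1]$. The kernel then depends only on $L$, $\beta$ and the overall scale $g$. The following ratios do not depend on the scale.

**Lemma 6.1.** *For such a network,*

$$\frac{b_0}{a_0}=\frac1L\prod_{\ell=2}^L\Big(1-\frac{\beta\theta_\ell}{\pi}\Big),\qquad \frac{a_1}{a_0}=\frac1{10}+\frac{\beta^2(L-1)(8L-13)}{9\pi^2}.$$

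*For fixed $\beta$, the first ratio strictly decreases with $L$ and the second strictly increases.*

Call two architectures *confounded* if rescaling the output of one makes their data laws equivalent. Theorem 4.1 and Lemma 6.1 immediately give the following.

**Corollary 6.2.**

1. *If $X$ is one-sided and $m\le3$, any two architectures are confounded, with or without biases.*
2. *If $X$ is two-sided, or if $m\ge4$, bias-free networks with the same $\beta$ and different depths are never confounded.*
3. *If $X$ is one-sided and $4\le m\le7$, two bias-free networks are confounded exactly when they have the same value of $\beta^2(L-1)(8L-13)$.*

In the last case, a fully connected network is confounded with a residual network of every greater depth. By contrast, on the full circle, where $m=1$, the single antipodal coefficient already reveals the depth for known $\beta$.

## 7 Conclusion

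We have determined which infinitely wide ReLU networks can be distinguished from data. With normalized inputs of intrinsic dimension $m$, the data reveal $\lfloor m/4\rfloor+1$ singular coefficients at each visible endpoint of the kernel. With layerwise variances, Bayesian selection of depth $L$ is consistent if and only if $m\ge4L+4$. Its failure below this threshold is a property of the data law, so a different selection criterion cannot repair it.

Our results concern infinite width, a correctly specified model and fixed dimension. Theorem 5.1 holds for almost every choice of hyperparameters and uses their freedom to vary across layers. When variances are tied across layers, Theorem 4.1 reduces identifiability to finitely many explicit equations. We have analyzed these only in the cases of Section 6.

## References

Anderes, E. On the consistent separation of scale and variance for Gaussian random fields. *Annals of Statistics*, 38, 2010.

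Antorán, J., Allingham, J. U., and Hernández-Lobato, J. M. Depth uncertainty in neural networks. *NeurIPS*, 2020.

Arafat, A., Porcu, E., Bevilacqua, M., and Mateu, J. Equivalence and orthogonality of Gaussian measures on spheres. *Journal of Multivariate Analysis*, 167, 2018.

Belfer, Y., Geifman, A., Galun, M., and Basri, R. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093, 2021.

Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

Bolin, D. and Kirchner, K. Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli*, 29, 2023.

Chatterji, S. D. and Mandrekar, V. Equivalence and singularity of Gaussian measures and applications. In *Probabilistic Analysis and Related Topics*, vol. 1. Academic Press, 1978.

Chen, L. and Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

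Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.

Doob, J. L. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. CNRS, 1949.

Große, N. and Schneider, C. Sobolev spaces on Riemannian manifolds with bounded geometry: general coordinates and traces. *Mathematische Nachrichten*, 286, 2013.

Hanin, B. and Zlokapa, A. Bayesian interpolation with deep linear networks. *PNAS*, 120, 2023.

Immer, A., Bauer, M., Fortuin, V., Rätsch, G., and Khan, M. E. Scalable marginal likelihood estimation for model selection in deep learning. *ICML*, 2021.

Lee, J., Bahri, Y., Novak, R., Schoenholz, S. S., Pennington, J., and Sohl-Dickstein, J. Deep neural networks as Gaussian processes. *ICLR*, 2018.

Li, D., Tang, W., and Banerjee, S. Inference for Gaussian processes with Matérn covariogram on compact Riemannian manifolds. *JMLR*, 24, 2023.

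Li, M. Y., Grant, E., and Griffiths, T. L. Gaussian process surrogate models for neural networks. arXiv:2208.06028, 2022.

MacKay, D. J. C. A practical Bayesian framework for backpropagation networks. *Neural Computation*, 4, 1992.

Meyer, Y. *Wavelets and Operators*. Cambridge University Press, 1992.

Nazaret, A. and Blei, D. Variational inference for infinitely deep neural networks. *ICML*, 2022.

Neal, R. M. *Bayesian Learning for Neural Networks*. Springer, 1996.

Pope, P., Zhu, C., Abdelkader, A., Goldblum, M., and Goldstein, T. The intrinsic dimension of images and its impact on learning. *ICLR*, 2021.

Stein, M. L. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

Tai, A. S. and Huang, C. Guiding neural network initialization via marginal likelihood maximization. arXiv:2012.09943, 2020.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

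Yang, G. Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478, 2019.

Zhang, H. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99, 2004.

# Appendix

## A Expansions and eigenvalues

### A.1 Proof of Lemma 4.2

Let $\theta=2\arcsin y$. Then $\kappa(\cos\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi$, and the derivative of this expression in $y$ is $8y\arcsin(y)/\pi$. Hence

$$\kappa(1-2y^2)=1-2y^2+\tfrac2\pi G(y). \tag{3}$$

From (1), $K_\ell(1)=\sigma_\ell^2K_{\ell-1}(1)+\tau_\ell^2$, so $K_{\ell-1}(1)=g_{\ell-1}/r_\ell^2$. Define $\delta_\ell\ge0$ by $K_\ell(1)-K_\ell(u)=2g_\ell\delta_\ell^2$. The correlation entering block $\ell$ is then $1-2r_\ell^2\delta_{\ell-1}^2$. Substituting (3) in (1) gives (2).

**The interior.** Each block maps the incoming correlation to the outgoing one by a strictly increasing function. This function fixes $1$, and its value at $-1$ is at least $\beta_\ell-1>-1$. It therefore maps $[-1,1)$ into $(-1,1)$. Since $\kappa$ is analytic on $(-1,1)$, so is $K$.

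**Expansion near $1$.** Write (2) as

$$\delta_\ell=\delta_{\ell-1}\Big(1-\frac{\beta_\ell}{\pi}\sum_{i\ge0}\gamma_i(r_\ell\delta_{\ell-1})^{2i+1}\Big)^{1/2}. \tag{4}$$

By induction, $\delta_\ell=s+O(s^2)$ is a convergent power series in $s$. So $K$ is a convergent power series in $s$ with no linear term. By (2), block $\ell$ subtracts $4\beta_\ell r_\ell/(3\pi)$ from the coefficient of $s^3$ in $\delta^2$. This gives $a_0$.

**Expansion near $-1$.** If $\tau_0>0$, every incoming correlation at $u=-1$ lies in $(-1,1)$. Then $K$ is analytic there and all the $b_i$ vanish.

Let $\tau_0=0$. The identity $\kappa(u)=u+\kappa(-u)$ and (3) give $\kappa(u)=\frac2\pi G(\bar s)$. Hence

$$K_1=g_1\Big[(1-\beta_1)(2\bar s^2-1)+\frac{2\beta_1}{\pi}G(\bar s)\Big]+\tau_1^2 .$$

For $\ell\ge2$, the value $K_\ell$ is an analytic function of $K_{\ell-1}$ near $K_{\ell-1}(-1)$, with derivative $\sigma_\ell^2(1-\beta_\ell\theta_\ell/\pi)$ at that point. Since $K_1-K_1(-1)=O(\bar s^2)$, the kernel $K$ is a convergent power series in $\bar s$ with no linear term, and the chain rule gives $b_0$.

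Separating even and odd powers at each endpoint and using a partition of unity shows that $K$ is admissible. ∎

### A.2 Proof of Lemma 4.3

The first statement is a form of Theorem 1 of Bietti & Bach (2021). We include a short proof for our class. For $\nu>0$, Rodrigues' formula, $k$ integrations by parts and the Beta integral give

$$\lambda_k(s^{2\nu})=\lambda_0(s^{2\nu})\,\frac{(-\nu)_k}{(\nu+d-1)_k},\qquad \lambda_k(\bar s^{2\nu})=(-1)^k\lambda_k(s^{2\nu}),$$

where $(\cdot)_k$ is the rising factorial. For $\nu=i+3/2$, the first expression is asymptotic to $C_ik^{-d-2-2i}$, with

$$C_i=\lambda_0(s^{2\nu})\,\Gamma(\nu+d-1)/\Gamma(-\nu)\ne0 .$$

In particular $C_0>0$.

Subtract $\sum_{i\le j<J}(a_js^{2j+3}+b_j\bar s^{2j+3})$ from $F$. The remainder lies in $C^{J+1}[-1,1]$. Repeated application of the spherical Laplacian shows that its eigenvalues are $O(k^{-J})$. Taking $J>d+2+2i$ proves the first statement.

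For a network kernel, Lemma 4.2 and the assumption that $L\ge2$ or $\tau_0>0$ give $0\le b_0<a_0$. Thus $\lambda_k(K)\asymp k^{-d-2}$ for large $k$.

It remains to show that every eigenvalue is positive. The Taylor coefficients of $\kappa$ at $0$ are nonnegative, and the linear one and all the even ones are positive. Hence $K_{L-1}$ has nonnegative Taylor coefficients, with positive constant and linear terms. By (1), every Taylor coefficient of $K$ is then positive. Since $\lambda_k(u^j)\ge0$ for all $j$ and $\lambda_k(u^k)>0$, we get $\lambda_k(K)>0$. ∎

### A.3 Proof of Lemma 6.1

All the $r_\ell$ equal $1$, so the first formula follows from Lemma 4.2. The angles $\theta_\ell$ do not depend on $L$, which gives the monotonicity.

For the second formula, put $e=4\beta/(3\pi)$ and write $\delta_\ell^2=s^2(1-A_\ell s+B_\ell s^2-D_\ell s^3+\cdots)$. Then (2) gives

$$A_{\ell+1}=A_\ell+e,\qquad B_{\ell+1}=B_\ell+\tfrac32eA_\ell,\qquad D_{\ell+1}=D_\ell+e\big(\tfrac32B_\ell+\tfrac38A_\ell^2+\tfrac1{10}\big),$$

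with zero initial values. The solution is

$$A_\ell=e\ell,\qquad B_\ell=\tfrac34e^2\ell(\ell-1),\qquad D_\ell=\tfrac1{10}e\ell+\tfrac1{16}e^3\ell(\ell-1)(8\ell-13).$$

Finally $a_1/a_0=D_L/A_L$, and $(L-1)(8L-13)$ is strictly increasing for $L\ge2$. ∎

## B Estimable and inestimable coefficients

For $h,h'\in L^2(M)$ write

$$F[h,h']=\int_M\int_MF(x^Tz)\,h(x)h'(z)\,dx\,dz .$$

The restriction map in (F2) is bounded and onto, so its adjoint is bounded above and below. Hence the norm of the measure $h\,dx$ in $H^{-(d+2)/2-i}(\mathbb S^{d-1})$ is comparable to $\|h\|_{-t_i}$. Expanding $F$ in spherical harmonics gives

$$|\lambda_k(F)|\lesssim(1+k)^{-d-2-2i}\ \Longrightarrow\ |F[h,h']|\lesssim\|h\|_{-t_i}\|h'\|_{-t_i}, \tag{5}$$

$$\lambda_k(F)\asymp(1+k)^{-d-2-2i}\ \Longrightarrow\ F[h,h]\asymp\|h\|_{-t_i}^2 . \tag{6}$$

### B.1 Proof of Lemma 4.4

Shrink $U$ so that $x^Tz\ge0$ on $U\times U$. Take the functions $h_{jl}$ of (F3) with $T=t_q$, and define

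$$Z_{jl}=2^{jt_0}\int_Mf\,h_{jl},\qquad R_j=\frac1{n_j}\sum_lZ_{jl}^2 .$$

**Variance.** By Lemma 4.3, (5) with $i=0$, and (F3), the covariance matrix $\Gamma$ of $(Z_{jl})$ is bounded on $\ell^2$. A Gaussian quadratic form satisfies $\operatorname{Var}(Z^TWZ)\le2\|\Gamma\|^2\|W\|_F^2$. So for every finitely supported sequence $(c_j)$,

$$\operatorname{Var}\Big(\sum_jc_jR_j\Big)\lesssim\sum_jc_j^2\,2^{-jm}. \tag{7}$$

**Mean.** Let $\varsigma_i$ be the sign of $C_i$. By Lemma 4.3, adding a suitable polynomial in $u$ to $\varsigma_is^{2i+3}$ gives a function $E_i$ with $\lambda_k(E_i)\asymp(1+k)^{-d-2-2i}$ for all $k$. By (6) and (F3), the numbers

$$\psi_i(j)=\frac{4^{jt_0}}{n_j}\sum_lE_i[h_{jl},h_{jl}]$$

satisfy $\psi_i(j)\asymp4^{-ji}$. They do not depend on $F$.

Let $\chi$ be a smooth function that equals $1$ on $[0,1]$ and vanishes near $-1$. The function $\chi\cdot(F-\sum_{i<q}\varsigma_ia_i(F)E_i)$ is admissible, and its first $q$ coefficients vanish at both endpoints. Also $\chi(x^Tz)=1$ on $U\times U$. Lemma 4.3, (5) and (F3) therefore give

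$$\mathbb ER_j=\sum_{i<q}\varsigma_ia_i(F)\,\psi_i(j)+O(4^{-jq}). \tag{8}$$

**Inversion.** For integers $B\ge1$ and $J\ge j_0$, define the $q\times q$ matrix

$$V_{pi}=4^{Ji}\psi_i(J+pB)\asymp4^{-Bpi},\qquad 0\le p,i<q.$$

The implied constants do not depend on $J$ or $B$. Among permutations $\phi$ of $\{0,\dots,q-1\}$, the sum $\sum_pp\,\phi(p)$ is uniquely minimized by the reversal. So every other term of $\det V$ is at most $C4^{-B}$ times the reversal term in absolute value. Fix $B$ large enough that the reversal term dominates. Then $V^{-1}$ is bounded uniformly in $J$.

Set

$$\hat a_i^{(J)}=\varsigma_i4^{Ji}\sum_{p<q}(V^{-1})_{ip}R_{J+pB},\qquad i<q .$$

By (8), its bias is $O(4^{J(i-q)})=O(4^{-J})$. It has the form $\sum c_jR_j$ with levels in $[J,J+qB)$, and

$$\sum_jc_j^2\,2^{-jm}\lesssim2^{J(4i-m)}\le1,$$

because $4i\le m$.

Now average $\hat a_i^{(J)}$ over $J=qBh$ with $H<h\le2H$. The ranges of levels are disjoint, so by (7) the average has mean squared error $O(1/H)$. These errors are summable along perfect squares $H$. Along that sequence the averages therefore converge to $a_i(F)$ almost surely. Their definition does not involve $F$. ∎

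### B.2 Proof of Lemma 4.5

Let $(e_j)_{j\ge1}$ be an orthonormal eigenbasis of $(1-\Delta_M)^{1/2}$. By Weyl's law its eigenvalues satisfy $\mu_j\asymp j^{1/m}$. By Lemma 4.3 and (5), the symmetric matrix

$$Q_{jl}=(\mu_j\mu_l)^{t_q}F[e_j,e_l]$$

is bounded on $\ell^2$, so its rows have bounded norms. The squared norm of $F$ in $H^{t_0}\otimes H^{t_0}$ is

$$\sum_{j,l}(\mu_j\mu_l)^{-2q}Q_{jl}^2\le\sum_{j,l}\frac{\mu_j^{-4q}+\mu_l^{-4q}}2\,Q_{jl}^2\lesssim\sum_jj^{-4q/m}.$$

This is finite because $4q>m$. ∎

## C Proof of Lemma 5.2

(i) Replace $\beta/\pi$ in (4) by an indeterminate $\epsilon$. The series of $G$ and of the square root have rational coefficients. Hence

$$a_i=g\,T_i(r,\beta/\pi)\qquad\text{for polynomials }T_i\in\mathbb Q[r_1,\dots,r_L,\epsilon].$$

At $\epsilon=0$ every $\delta_\ell$ equals $s$, so (2) gives

$$T_i(r,\epsilon)=2\epsilon\gamma_i\sum_{\ell=1}^Lr_\ell^{2i+1}\pmod{\epsilon^2}.$$

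For $p=1$ the claim holds because $\partial a_0/\partial g>0$. Let $p\ge2$, and consider the Jacobian determinant of $(a_0,\dots,a_{p-1})$ with respect to $(g,r_1,\dots,r_{p-1})$. It equals $g^{p-1}\mathcal J(r,\beta/\pi)$ for some $\mathcal J\in\mathbb Q[r,\epsilon]$. The coefficient of $\epsilon^p$ in $\mathcal J$ is a positive multiple of the determinant of the matrix with rows

$$\Big(\sum_{\ell=1}^Lr_\ell^{2i+1},\ (2i+1)r_1^{2i},\ \dots,\ (2i+1)r_{p-1}^{2i}\Big),\qquad 0\le i<p .$$

Suppose that these rows are dependent at some point with $1>r_1>\dots>r_L>0$. Then there is a nonzero odd polynomial $R$ of degree at most $2p-1$ such that

$$\sum_{\ell=1}^LR(r_\ell)=0\qquad\text{and}\qquad R'(r_\ell)=0\quad(1\le\ell<p).$$

Since $R'$ is even, the second condition forces $R'(y)=c\prod_{\ell<p}(y^2-r_\ell^2)$ with $c\ne0$. As $r_1\to1$ and $r_2,\dots,r_L\to0$, however,

$$\frac1c\sum_{\ell=1}^LR(r_\ell)\longrightarrow\int_0^1(y^2-1)\,y^{2p-4}\,dy<0 .$$

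So the rows are independent near this limit, and $\mathcal J$ is not the zero polynomial.

Some monomial in $r$ therefore has a coefficient in $\mathcal J$ that is a nonzero element of $\mathbb Q[\epsilon]$. The number $\beta/\pi$ is transcendental, so that coefficient does not vanish at $\epsilon=\beta/\pi$. Thus $\mathcal J(\cdot,\beta/\pi)$ is a nonzero polynomial in $r$, and its zero set is null.

(ii) The map $S_{L'}^p$ is polynomial, so it extends to $\mathbb R^{L'+1}$. By (4), a block with $r_\ell=0$ acts as the identity. Hence $S_{L'}^p(\,\cdot\,,0,\dots,0)=S_L^p$.

The derivative in the first $L+1$ variables has rank $p$ at $(\omega,0)$. By the implicit function theorem, for all sufficiently small $r_{L+1}>\dots>r_{L'}>0$ there is $\tilde\omega$ near $\omega$ with

$$S_{L'}^p(\tilde\omega,r_{L+1},\dots,r_{L'})=S_L^p(\omega).$$

When the added coordinates are small enough, this point lies in $\Omega_{L'}$ and is regular. ∎

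## D Proof of Theorem 5.3

Here $d+2=m+3$. Write $\lambda_k=\lambda_k(K)$, $D_k=\lambda_k(K')/\lambda_k-1$ and $N=n^{1/(m+3)}$. By Lemma 4.3,

$$|D_k|\lesssim(1+k)^{-2i}\qquad\text{and}\qquad\inf_kD_k>-1 .$$

If the kernels differ in $a_i$ or $b_i$, then also $|D_k|\gtrsim k^{-2i}$ for all large $k$ of at least one parity. The claimed rate is the order of

$$v_n=\sum_{1\le k\le N}k^{m-1-4i}.$$

Index $\ell^2$ by an orthonormal basis $(Y_{kl})$ of spherical harmonics. Let $\Lambda$ and $D$ be the diagonal operators with entries $\lambda_k$ and $D_k$. Let $\Psi:\ell^2\to\mathbb R^n$ have rows $(\sqrt{\lambda_k}\,Y_{kl}(x_j))_{k,l}$. Given the inputs, the two label covariances are $\Psi\Psi^*+\eta^2I$ and $\Psi(I+D)\Psi^*+\eta^2I$.

Put $U=(\Psi\Psi^*+\eta^2I)^{-1/2}\Psi$, so that $\|U\|\le1$. The conditional divergence is

$$\frac12\sum_\xi\Big(\log(1+\xi)-\frac{\xi}{1+\xi}\Big),$$

where $\xi$ runs over the eigenvalues of $UDU^*$. These lie in a fixed compact subset of $(-1,\infty)$. Hence

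$$\mathrm{KL}(P_K^n\|P_{K'}^n)\asymp\mathbb E\|UDU^*\|_F^2 .$$

### D.1 Upper bound

Split $D=D_{\le N}+D_{>N}$ by degree. The first part satisfies

$$\|UD_{\le N}U^*\|_F^2\le\sum_{k\le N}N_kD_k^2\lesssim v_n .$$

For the second, $\|UD_{>N}U^*\|_F\le\eta^{-2}\|\Psi D_{>N}\Psi^*\|_F$. We bound the off-diagonal entries using the upper bound on the density, and the diagonal entries using the addition theorem. This gives

$$\mathbb E\|\Psi D_{>N}\Psi^*\|_F^2\lesssim n^2\sum_{k>N}N_k\lambda_k^2D_k^2+n\Big(\sum_{k>N}N_k\lambda_k|D_k|\Big)^2\lesssim N^{m-4i}\lesssim v_n .$$

### D.2 Lower bound

We first show that, with probability tending to one,

$$\Psi^*\Psi+\eta^2I\succeq c\,(I+n\Lambda). \tag{9}$$

Let $\Psi_1$ consist of the columns of degree at most $n$, and let $\Psi_2$ consist of the rest. The addition theorem gives $\|\Psi_2\|^2\le n\sum_{k>n}N_k\lambda_k\lesssim n^{-2}$.

Let $\Sigma=\mathbb E\Psi_1^*\Psi_1+\eta^2I$. The lower bound on the density gives $\Sigma\succeq c(I+n\Lambda)$ on degrees at most $n$. So every row of $\Psi_1\Sigma^{-1/2}$ has squared norm at most

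$$C\sum_k\frac{N_k\lambda_k}{1+n\lambda_k}\lesssim N^{-3}.$$

We use the following case of the matrix Bernstein inequality (Tropp, 2012). If $0\preceq X_j\preceq bI$ are independent matrices of size $r$ with $\sum\mathbb EX_j\preceq I$, then $\|\sum(X_j-\mathbb EX_j)\|\le\frac12$ with probability at least $1-2re^{-c/b}$. Here $r\lesssim n^m$ and $b\lesssim N^{-3}$, so with probability tending to one $\Psi_1^*\Psi_1+\eta^2I\succeq\Sigma/2$. Now (9) follows from

$$\|\Psi v\|^2\ge\tfrac12\|\Psi_1v_1\|^2-\|\Psi_2v_2\|^2\qquad\text{for }v=(v_1,v_2),$$

because $n\lambda_k\lesssim1$ for $k>n$.

Assume (9), and put $P=U^*U$ and $Z=I-P^{1/2}$. Then $\|UDU^*\|_F=\|P^{1/2}DP^{1/2}\|_F$, and

$$0\preceq Z\preceq I-P=\eta^2(\Psi^*\Psi+\eta^2I)^{-1}\preceq C(I+n\Lambda)^{-1}.$$

Let $\zeta\in(0,1)$, and let $e$ be a basis vector of degree $1\le k\le\zeta N$. Then $\langle e,Ze\rangle\le C\zeta$. Since $2i\le m+3$, we also have

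$$|\langle Ze,DZe\rangle|\le\big\||D|^{1/2}Z|D|^{1/2}\big\|\,\langle e,Ze\rangle\le C\zeta\sup_j\frac{|D_j|}{1+n\lambda_j}\le C\zeta N^{-2i}.$$

The diagonal entry of $P^{1/2}DP^{1/2}$ at $e$ equals

$$D_k-2D_k\langle e,Ze\rangle+\langle Ze,DZe\rangle .$$

Fix $\zeta$ small. This entry then has absolute value at least $|D_k|/2$ whenever $k\le\zeta N$ exceeds a fixed constant and has the parity for which $|D_k|\gtrsim k^{-2i}$. Summing the squares of these entries gives $\|UDU^*\|_F^2\gtrsim v_n$ for $4i\le m$ and large $n$. Since (9) holds with probability tending to one, the same bound holds in expectation. ∎
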